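\documentclass[10pt]{article}
\usepackage{fullpage,bm,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\calO{\mathcal{O}}
\def\vt{\bm\theta}\def\vpsi{\bm\psi}\def\vl{\bm\ell}\def\vd{\bm\delta}
\def\ve{\bm e}\def\vg{\bm g}\def\vu{\bm u}\def\vv{\bm v}\def\vw{\bm w}
\def\vx{\bm x}\def\vy{\bm y}
\def\mA{\bm A}\def\mF{\bm F}\def\mG{\bm G}\def\mH{\bm H}\def\mI{\bm I}
\def\mP{\bm P}\def\mS{\bm S}\def\mX{\bm X}\def\mSig{\bm\Sigma}
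\def\Had{\bm H_{\mathrm{ad}}}\def\bP{\bar{\bm P}}\def\tran{\mathsf T}

\begin{document}
\title{Hessian-aided Momentum with ReLU Policies:\\ Non-convergence and a Shell-wise Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hessian-aided momentum underlies several of the best guarantees for policy gradient methods, including that of the NPG-HM method of Feng, Wei and Chen. NPG-HM was analyzed for twice differentiable policies but tested on ReLU networks, where differentiating a sampled gradient misses the curvature carried by the kinks. This paper asks what the method does on such policies. It is shown that the stability of a maximizer is decided by the incomplete Hessian rather than the true one. For a Fisher-non-degenerate policy with two ReLU units and a smooth unimodal return, the time-averaged return of NPG-HM tends almost surely to its \emph{infimum}, whatever the constants in the method. A better correction term is not enough: any estimator with a single momentum recursion has worst-case tracking error $\Omega(T^{-2/5})$ after $T$ steps. We then sort the visited states into dyadic shells by their distance to a kink and give each shell its own momentum. The resulting single-loop method uses no importance sampling, and it attains global last-iterate $\varepsilon$-optimality for ReLU policies, up to the usual approximation error, with $\calO(\varepsilon^{-2}\log(1/\varepsilon))$ trajectories.
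\end{abstract}

\section{Introduction}

Reinforcement learning is commonly modeled by a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$, transition kernel $P$, rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi_{\vt}$ with parameter $\vt\in\R^d$ and an initial distribution $\rho$ induce a law $p_{\vt}$ on trajectories $\tau=(s^0,a^0,r^0,s^1,\dots)$. Policy optimization seeks to maximize
\[
J_\rho(\vt)=\E_{\tau\sim p_{\vt}}\Big[\sum_{h\ge0}\gamma^hr^h\Big].
\]
We write $J^*_\rho$ for the optimal return over all policies, and drop the subscript when $\rho$ is fixed.

Sampled policy gradients are noisy. Hessian-aided momentum reduces the noise by carrying old estimates to the current parameter with sampled Hessian-vector products. Feng, Wei and Chen \cite{feng} combined this device with natural policy gradient (NPG). They proved that the resulting method, NPG-HM, has a last-iterate sample complexity of order $\varepsilon^{-2}$, up to logarithmic factors.

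Their theorem assumes that $\log\pi_{\vt}$ has a bounded Hessian, whereas their experiments use ReLU networks. For a plain gradient method this difference is minor. A random state almost never lies on a kink, the sampled gradient is unbiased, and averaging over states makes $J$ smooth. The sampled Hessian also exists almost surely, but its mean is no longer the Hessian of the return. This leads to the question studied here: \emph{what does Hessian-aided momentum do on ReLU policies, and can its guarantee be recovered for them?}

\subsection{Related works}

\paragraph{Sample complexity for global convergence.}
Under the relaxed weak gradient domination of \cite{ding}, vanilla policy gradient (PG) needs $\widetilde\calO(\varepsilon^{-3})$ trajectories \cite{yuan}. Hessian-aided estimators were developed in \cite{shen,tran,saleh} and give $\widetilde\calO(\varepsilon^{-2})$ for the last iterate \cite{fat,feng}. The same exponent is reached for the average iterate of accelerated NPG \cite{mondal}. It was recently obtained for the last iterate with defensive importance sampling \cite{cesani}, building on \cite{pacz}, and \cite{cesani} also proves an $\Omega(\varepsilon^{-2})$ lower bound. All these $\varepsilon^{-2}$ upper bounds require the score to be Lipschitz in $\vt$ at every state, at least in mean square over actions. This excludes ReLU networks. The argument of \cite{yuan} needs only a smooth return and bounded variance, so its rate is the natural baseline for them. Very wide ReLU networks near initialization are treated by different means in \cite{wang}.

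\paragraph{Second derivatives of ReLU networks.}
It is known that automatic differentiation drops the Dirac terms of a ReLU Hessian, so that the sampled Hessian is biased \cite{dauphin,keane}. The effect on sharpness regularization is studied empirically in \cite{dauphin}, where the Dirac mass is replaced by a smooth bump. We are not aware of an earlier result, positive or negative, on the convergence of Hessian-aided momentum under this bias.

\paragraph{Techniques.}
Our instability result is in the spirit of the trap-avoidance theorems \cite{pem,bd}, although the avoided point here can be the global maximizer. The stability proof uses an energy familiar from inertial dynamics with Hessian damping \cite{alvarez}. The lower bound rests on the Chapman--Robbins inequality \cite{cr} and echoes the absence of unbiased density estimators \cite{ros}. Balancing variances across dyadic scales is the idea of multilevel Monte Carlo \cite{giles} and nested variance reduction \cite{zhou}. Normalized steps are handled as in \cite{cm,fat}.

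\subsection{Main contributions}
\begin{itemize}
\item We identify the maximizers to which NPG-HM can converge. Apart from degenerate cases, they are those at which the mean \emph{sampled} Hessian is negative definite (Theorem~\ref{thm:local}). The failure can be global: in an example whose only stationary point is the maximizer, the time-averaged return tends to its worst value (Theorem~\ref{thm:worst}).
\item We show that no replacement for the Hessian term, including any surrogate second derivative of ReLU, lets a single momentum recursion track the gradient at the rate $T^{-1/2}$ (Theorem~\ref{thm:single}).
\item We propose NPG-SHM, which keeps $\calO(\log T)$ Hessian-aided momenta. It improves the sample complexity for ReLU policies from $\widetilde\calO(\varepsilon^{-3})$ to $\calO(\varepsilon^{-2}\log(1/\varepsilon))$, with gradient domination required only on a superlevel set (Theorem~\ref{thm:repair} and Table~\ref{tab}).
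\end{itemize}

\begin{table}[ht!]
\centering
\caption{Trajectories needed for global $\varepsilon$-optimality, up to logarithms. IS stands for importance sampling.}\label{tab}
\begin{tabular}{c|c|c|c}
\toprule
Algorithm & Sample complexity & IS-free & Policies with kinks\\
\midrule
PG \cite{yuan} & $\varepsilon^{-3}$ & yes & covered, via Lemma~\ref{lem:reg}\\
ANPG \cite{mondal} & $\varepsilon^{-2}$ & yes & not covered\\
LVR-PG \cite{cesani} & $\varepsilon^{-2}$ & no & not covered\\
HARPG \cite{fat}, NPG-HM \cite{feng} & $\varepsilon^{-2}$ & yes & can fail (Theorem~\ref{thm:worst})\\
\textbf{NPG-SHM} & $\varepsilon^{-2}$ & yes & covered (Theorem~\ref{thm:repair})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}
Section~\ref{sec:pre} introduces the policy class and recalls NPG-HM. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proof}. Section~\ref{sec:con} lists open questions, and Section~\ref{sec:lem} proves the auxiliary lemmas.

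\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The discounted state visitation distribution is $d_{\rho,\pi_{\vt}}=(1-\gamma)\sum_h\gamma^h\PP(s^h\in\cdot\,)$.

\subsection{Policies with kinks}
The following standing assumption keeps the derivative bounds of \cite[Assumption 3.1]{feng} away from the kinks, and asks that states do not concentrate near them.

\begin{assumption}\label{ass:kink}
There are a margin function $m_{\vt}(s)\ge0$ and constants $M_g,M_h,B$ such that, for all $(s,a)$:
\begin{enumerate}
\item[(a)] As functions of $\vt\in\R^d$, $\log\pi_{\vt}(a|s)$ is $\sqrt{M_g}$-Lipschitz and $m_{\vt}(s)$ is $1$-Lipschitz.
\item[(b)] On $\{\vt:m_{\vt}(s)>0\}$, the margin is $C^1$, and $\log\pi_{\vt}(a|s)$ is $C^3$ with second and third derivatives of norm at most $M_h$.
\item[(c)] $d_{\rho,\pi_{\vt}}\{s:m_{\vt}(s)\le x\}\le Bx$ for all $\vt$ and $x>0$.
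\end{enumerate}
\end{assumption}

\begin{remark}
Smooth policies correspond to $m\equiv1$. Now take a ReLU network of any depth with bounded inputs and a softmax or logistic-location output. Suppose its weights are bounded functions of $\vt$ with three bounded derivatives, and let $z_i(\vt,s)$ be its pre-activations. Then (a) and (b) hold with $m_{\vt}(s)=c\,(\sum_i|z_i(\vt,s)|^{-1})^{-1}$ for a small $c>0$. Condition (c) holds if the $z_i$ have uniformly bounded densities near zero under $d_{\rho,\pi_{\vt}}$. As in \cite[Assumption 3.1]{feng}, the bounded score rules out untruncated Gaussian noise. The third derivative is not used in Theorem~\ref{thm:repair}.
\end{remark}

Let $\vpsi_{\vt}(s,a)=\nabla\log\pi_{\vt}(a|s)$, with derivatives set to zero where the margin vanishes. The Fisher matrix is $\mF(\vt)=\E[\vpsi_{\vt}\vpsi_{\vt}^\tran]$, where $s\sim d_{\rho,\pi_{\vt}}$ and $a\sim\pi_{\vt}(\cdot|s)$. For a horizon $H$, let $J^H$ be the expected discounted return of the first $H$ steps and put $R^h=\sum_{i=h}^{H-1}\gamma^ir^i$. The estimators of \cite{feng} are
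\[
\vg(\tau;\vt)=\sum_{h<H}R^h\vpsi_{\vt}(s^h,a^h),\qquad
\mH(\tau;\vt)=\vg(\tau;\vt)\nabla\log p_{\vt}(\tau)^\tran+\nabla\vg(\tau;\vt),
\]
where $\nabla\vg$ is the Jacobian. By (c), every visited state has positive margin almost surely. These are therefore classical derivatives, and they are what automatic differentiation returns for a ReLU network. Define
\[
\Had(\vt)=\E_{\tau\sim p_{\vt}}\mH(\tau;\vt),\qquad
\mSig(\vt)=\E_{\tau\sim p_{\vt}}[\vg(\tau;\vt)\vg(\tau;\vt)^\tran].
\]
For smooth policies $\Had=\nabla^2J^H$. With kinks the two can have opposite signs.

\subsection{NPG-HM}
Given $(\vt,\vu)$ and $K\ge1$, the subroutine NPG-SGD draws independent scores $\vpsi_0,\dots,\vpsi_{K-1}$ from the distribution that defines $\mF(\vt)$. It iterates
\[
\vw^{k+1}=(\mI-\eta\vpsi_k\vpsi_k^\tran)\vw^k+\eta\vu,\qquad \vw^0=\bm0,\quad \eta=1/(4M_g),
\]
and returns $(K+1)^{-1}\sum_{k=0}^K\vw^k$. The output has the form $\mP\vu$ for a random matrix $\mP$, whose mean we denote by $\bP(\vt)$. NPG-HM starts from $\vu_1=\vg(\tau_1;\vt_1)$ and performs
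\begin{equation}\label{eq:hm}
\vt_{t+1}=\vt_t+\alpha_t\mP_t\vu_t,\qquad
\vu_{t+1}=\beta_{t+1}\vg_{t+1}+(1-\beta_{t+1})\big(\vu_t+\mH_{t+1}(\vt_{t+1}-\vt_t)\big).
\end{equation}
Here $\beta_t=\tau_0/(t+\tau_0)$ and $\alpha_t=\alpha_0\beta_t^{1/2}$. The gradient $\vg_{t+1}$ is sampled at $\vt_{t+1}$. The Hessian $\mH_{t+1}$ is sampled independently, at a uniform point of the segment $[\vt_t,\vt_{t+1}]$. For $K=1$ we have $\mP_t=\eta\mI/2$, and \eqref{eq:hm} is the unnormalized HARPG recursion of \cite{fat}.

\section{Non-convergence of NPG-HM and a Globally Convergent Variant}\label{sec:res}

\subsection{Non-convergence of NPG-HM}

\begin{theorem}\label{thm:local}
Fix any $H,K\ge1$ and $\alpha_0,\tau_0>0$. Let $\vt^*$ be a stationary point of $J^H$ at which the symmetric matrix $\Had(\vt^*)$ is nonsingular.
\begin{enumerate}
\item[(a)] If $\Had(\vt^*)$ has a positive eigenvalue and $\mSig(\vt^*)\succ0$, then $\PP(\vt_t\to\vt^*)=0$ for every initialization.
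\item[(b)] Suppose that $\Had(\vt^*)\prec0$, and that $\vt^*$ is a local maximizer and an isolated stationary point. For each $p>0$ there are $\epsilon>0$ and $t_1$ with the following property. Given any history up to a time $t\ge t_1$ with $\|\vt_t-\vt^*\|\le\epsilon$ and $\|\vu_t\|\le\epsilon t^{-1/4}$, the iterates converge to $\vt^*$ with probability at least $1-p$.
\end{enumerate}
\end{theorem}

\begin{remark}
For intuition only, drop the noise and the preconditioner and freeze $\alpha,\beta$. Then \eqref{eq:hm} resembles $\ddot\vt+(\beta\mI-\alpha\Had)\dot\vt=\alpha\beta\nabla J$. Since $\alpha_t/\beta_t\to\infty$, a positive eigenvalue of $\Had$ eventually makes the friction negative. For a smooth policy this cannot occur at a maximizer. For a ReLU policy it can.
\end{remark}

\begin{example}\label{ex}
The initial state $s\in\R$ has density $\rho(s)=\frac18\sech^2(s/4)$. For $\theta\in\R$ the action is
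\[
a=\mathrm{ReLU}(s-\theta)+\mathrm{ReLU}(\theta-s)+Z .
\]
The noise $Z$ has density proportional to $e^{-U}$, where $U$ is smooth and even, $|U'|\le1$, and $U(x)=|x|$ for $|x|\ge1$. The reward is $\mathbf 1\{a\le-1\}$. The process then enters an absorbing state with zero reward, where the policy does not depend on $\theta$.
\end{example}

Assumption~\ref{ass:kink} holds with $M_g=B=1$, with margin $|s-\theta|$ on $\R$ and margin $1$ at the absorbing state. The Fisher information is the positive constant $(1-\gamma)\E[U'(Z)^2]$, and $J^H=J$ for every $H$.

\begin{theorem}\label{thm:worst}
In Example~\ref{ex}, $J$ is smooth and positive with $\inf J=0$. Its only stationary point is the global maximizer $\theta=0$, and $J''(0)<0$. Nevertheless, for all $\alpha_0,\tau_0>0$, $K\ge1$ and $\theta_1\in\R$, NPG-HM satisfies
\[
\frac1T\sum_{t=1}^T\E J(\theta_t)=\calO(T^{-1/4})
\qquad\text{and}\qquad
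\frac1T\sum_{t=1}^TJ(\theta_t)\to0\quad\text{almost surely}.
\]
\end{theorem}

This does not contradict \cite[Theorem 3.1]{feng}, which excludes kinks. It is a worst-case statement and says nothing about the particular experiments reported there.

One might hope to cure the problem with a better correction term. For smooth policies, the purpose of the correction is to track the gradient along a path with steps of size $1/T$ to accuracy about $T^{-1/2}$. With kinks, no correction term achieves this.

\begin{theorem}\label{thm:single}
Consider Example~\ref{ex} with an unknown initial density $\rho'$ satisfying $\rho/2\le\rho'\le2\rho$, and the path $\theta_t=t/T$. Let $u_0=0$ and $u_t=(1-\beta_t)u_{t-1}+Y_t$. Here the $\beta_t\in[0,1]$ are arbitrary deterministic numbers, and each $Y_t$ is an arbitrary function of two fresh trajectories and fresh randomness. These choices may depend on $t$ and $T$ but not on $\rho'$. There is $c>0$, depending only on the example, such that for all large $T$,
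\[
\sup_{\rho'}\ \max_{T/2\le t\le T}\ \big(\E|u_t-J_{\rho'}'(\theta_t)|^2\big)^{1/2}\ge c\,T^{-2/5}.
\]
\end{theorem}

\subsection{NPG-SHM and its global convergence}
States with margin about $2^{-j}$ contribute a part of the gradient that varies over parameter distances $2^{-j}$, so this part has to be forgotten quickly. Such states are also rare, so a short average suffices for them. This suggests one momentum for each scale.

Fix a nondecreasing $C^1$ function $\chi$ with $\chi=0$ on $[0,\frac12]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le3$. Put $\omega_0=\chi$ and $\omega_j(x)=\chi(2^jx)-\chi(2^{j-1}x)$ for $j\ge1$. Define
\begin{equation}\label{eq:shell}
\vg_j(\tau;\vt)=\sum_{h<H}R^h\,\omega_j(m_{\vt}(s^h))\,\vpsi_{\vt}(s^h,a^h),\qquad
\mH_j=\vg_j\nabla\log p_{\vt}^\tran+\nabla\vg_j .
\end{equation}
The Jacobian $\nabla\vg_j$ also differentiates the weight $\omega_j(m_{\vt}(s^h))$. Because this weight vanishes near the kinks, no Dirac term is lost.

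\begin{algorithm}[ht!]
\caption{NPG with Shell-wise Hessian-aided Momentum (NPG-SHM)}\label{alg}
\KwIn{$T\ge3$, $K\ge1$, $\mu>0$ and $\vt_0=\vt_1$}
Set $j_T=\lceil\log_2T\rceil$, $H=\lceil\log T/(1-\gamma)\rceil$, $t_0=\lceil\sqrt{T\log T}\rceil$ and $\vu_{j,0}=\bm0$\;
\For{$t=1,\dots,T$}{
Draw $\hat\vt_t$ uniformly from $[\vt_{t-1},\vt_t]$, then $\tau_t\sim p_{\vt_t}$ and $\hat\tau_t\sim p_{\hat\vt_t}$\;
\For{$j=0,\dots,j_T$, with $\beta_{j,t}=\min\{1,2^j/t\}$,}{
$\vu_{j,t}=\beta_{j,t}\vg_j(\tau_t;\vt_t)+(1-\beta_{j,t})\big(\vu_{j,t-1}+\mH_j(\hat\tau_t;\hat\vt_t)(\vt_t-\vt_{t-1})\big)$\;}
$\vu_t=\sum_j\vu_{j,t}$ and $\vw_t=\text{NPG-SGD}(\vt_t,\vu_t)$\;
$\vt_{t+1}=\vt_t+\alpha_t\vw_t/\|\vw_t\|$, where $\alpha_t=\frac{K+1}{\mu t}\mathbf 1\{t\ge t_0\}$ and $\bm0/0=\bm0$\;}
\KwOut{$\vt_{T+1}$}
\end{algorithm}

Each state belongs to at most two shells. An iteration thus differentiates each visited state a constant number of times, and the momenta add $\calO(d\log T)$ memory and arithmetic.

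\begin{assumption}\label{ass:dom}
There are $J^\circ\le J^*$ and $\mu,\delta>0$ such that $\|\nabla J(\vt)\|\ge\mu(J^\circ-J(\vt))$ whenever $J(\vt)\ge J(\vt_1)-\delta$.
\end{assumption}

\begin{remark}\label{rem:dom}
Suppose that on this superlevel set $\mF(\vt)\succeq\mu_F\mI$ and the transferred approximation error of \cite[Assumption 3.2]{feng} is at most $\varepsilon_{\rm bias}$. The proof of \cite[Lemma 4.6]{feng}, which uses no second derivatives, gives
\[
J^*-J(\vt)\le\sqrt{M_g}\,\|\mF(\vt)^{-1}\nabla J(\vt)\|+\sqrt{\varepsilon_{\rm bias}}/(1-\gamma).
\]
So Assumption~\ref{ass:dom} holds with $J^\circ=J^*-\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ and $\mu=\mu_F/\sqrt{M_g}$. We use a superlevel set because the global version is degenerate: when $\varepsilon_{\rm bias}=0$, it forces every policy in the class to be optimal \cite{beyond}.
\end{remark}

\begin{theorem}\label{thm:repair}
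Under Assumptions~\ref{ass:kink} and~\ref{ass:dom}, the output of Algorithm~\ref{alg} satisfies
\[
\E\big(J^\circ-J(\vt_{T+1})\big)_+\le C\sqrt{\frac{\log T}{T}},
\]
where $C$ depends only on $M_g,M_h,B,\gamma,K,\mu,\delta$. In the setting of Remark~\ref{rem:dom}, $\calO(\varepsilon^{-2}\log(1/\varepsilon))$ trajectories therefore suffice for $J^*-\E J(\vt_{T+1})\le\varepsilon+\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$.
\end{theorem}

\begin{remark}
Example~\ref{ex} satisfies Assumption~\ref{ass:dom} for every $\theta_1$ and every $J^\circ<J(0)$. Indeed, $|J'|$ is bounded below on the compact set $\{J(\theta_1)/2\le J\le J^\circ\}$. On the same problem, then, NPG-SHM gets arbitrarily close to the best return in the class while NPG-HM averages to the worst.
\end{remark}

\section{Proofs of Main Theorems}\label{sec:proof}
The proofs rely on five lemmas, which are proved in Section~\ref{sec:lem}. The symbols $c,C$ denote positive constants that may change from line to line and never depend on $t$, $T$ or $j$.

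\begin{lemma}\label{lem:reg}
One has $\E\vg(\tau;\vt)=\nabla J^H(\vt)$ and $\|\nabla J-\nabla J^H\|\le C(H+1)\gamma^H$. Both gradients are $L$-Lipschitz. Here $C$ and $L$ depend only on $M_g,M_h,B,\gamma$. For fixed $H$, the estimators $\vg,\mH$ are bounded, and $\Had,\mSig,\mF$ are symmetric and Lipschitz in $\vt$.
\end{lemma}

\begin{lemma}\label{lem:sgd}
Every realization of NPG-SGD satisfies $\|\mP\|\le\eta K/2$ and $\vu^\tran\mP\vu\ge\frac{\eta K}{2(K+1)}\|\vu\|^2$. The mean $\bP(\vt)$ is symmetric, Lipschitz in $\vt$, and at least $\eta\mI/4$.
\end{lemma}

\begin{lemma}\label{lem:ex}
In Example~\ref{ex}, let $c_0=\PP(Z\le-1)$.
\begin{enumerate}
\item[(a)] For any initial density $\rho'$, $J_{\rho'}(\theta)=c_0\int e^{-|s-\theta|}\rho'(s)\,ds$. Almost surely $\vg\in\{0,\pm1\}$ and $\mH=\vg^2=r^0$. Hence $\Had=\mSig=J$.
\item[(b)] For the density $\rho$, one has $|J'|\le J/2$ and $|J''|\le J/4$. Moreover, $J$ has the properties listed in the first two sentences of Theorem~\ref{thm:worst}.
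\item[(c)] The momentum of NPG-HM satisfies $\sup_t\E|u_t|<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shell}
Let $\mG_j(\vt)=\E_{\tau\sim p_{\vt}}\vg_j(\tau;\vt)$. If $\hat\vt$ is uniform on $[\vt,\vt']$ and $\hat\tau\sim p_{\hat\vt}$, then
\[
\E\big[\mH_j(\hat\tau;\hat\vt)(\vt'-\vt)\big]=\mG_j(\vt')-\mG_j(\vt).
\]
Moreover $\E\|\vg_j\|^2\le C2^{-j}$, $\E\|\mH_j\|^2\le C(2^j+H)$ and $\|\sum_{j\le n}\mG_j-\nabla J^H\|\le C2^{-n}$, where $C$ depends only on $M_g,M_h,B,\gamma$.
\end{lemma}

\begin{lemma}\label{lem:track}
Run the momentum updates of Algorithm~\ref{alg} along any path for which $\vt_t$ is determined before the samples of iteration $t$ and $\|\vt_t-\vt_{t-1}\|\le b/t$. Then
\[
\E\|\vu_t-\nabla J(\vt_t)\|^2\le C(1+b)^2\,\frac{\log T}{t}\qquad(1\le t\le T).
\]
\end{lemma}

Lemma~\ref{lem:track} applies in particular to the path in Theorem~\ref{thm:single}. Several momenta are thus polynomially more accurate than one.

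We also record a one-step expansion of NPG-HM. Let $\E_t$ denote expectation given the history up to $(\vt_t,\vu_t)$, and set
\[
\mX_{t+1}=\mH_{t+1}\mP_t,\qquad \mA(\vt)=\Had(\vt)\bP(\vt),\qquad \lambda_t=\beta_{t+1}/\alpha_t .
\]
Then $\alpha_t\asymp\lambda_t\asymp t^{-1/2}$ and $\lambda_{t+1}/\lambda_t=1+\calO(1/t)$. By \eqref{eq:hm} and Lemmas~\ref{lem:reg} and~\ref{lem:sgd}, $\mX_{t+1}$ is bounded and
\begin{gather}
\vu_{t+1}-\vu_t=\alpha_t\mX_{t+1}\vu_t+\beta_{t+1}\vg_{t+1}+\calO(\|\vu_t\|/t),\label{eq:step}\\
\E_t\big(\mX_{t+1},\ \vg_{t+1},\ \vg_{t+1}\vg_{t+1}^\tran\big)
=\big(\mA(\vt_t),\ \nabla J^H(\vt_t),\ \mSig(\vt_t)\big)+\calO(\alpha_t\|\vu_t\|).\label{eq:mean}
\end{gather}

\paragraph{Proof of Theorem~\ref{thm:local}(a).}
Write $J$ for $J^H$. The matrix $\mA_*=\mA(\vt^*)$ is similar to $\bP^{1/2}\Had\bP^{1/2}$ evaluated at $\vt^*$. It is therefore diagonalizable with real nonzero eigenvalues $a_i$, and we may assume $a_1>0$. Let $\bm l_i$ be a basis of left eigenvectors and put $\mS=\sum_ik_i\sign(a_i)\bm l_i\bm l_i^\tran$. Taking all $k_i$ large, and then $k_1$ larger still, we obtain
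\begin{equation}\label{eq:S}
\mS\mA_*+\mA_*^\tran\mS\succeq2\mI,\qquad \tr(\mS\mSig(\vt^*))\ge1 .
\end{equation}
Let $\Omega_*=\{\vt_t\to\vt^*\}$.

\emph{Step 1: almost surely on $\Omega_*$, $\vx_t:=\vu_t/\lambda_t\to\bm0$.}
On $\Omega_*$, Lemma~\ref{lem:sgd} gives $\alpha_t\|\vu_t\|\le C\|\vt_{t+1}-\vt_t\|\to0$, so $\|\vx_t\|=o(t)$. Let $\bm\Xi_{t+1}=\mX_{t+1}-\E_t\mX_{t+1}$ and $\bm\xi_{t+1}=\vg_{t+1}-\E_t\vg_{t+1}$. These are bounded martingale differences. By \eqref{eq:step} and \eqref{eq:mean}, on $\Omega_*$,
\[
\vx_{t+1}-\vx_t=\alpha_t\big[(\mA_*+\bm\Xi_{t+1})\vx_t+\bm\xi_{t+1}+o(1+\|\vx_t\|)\big].
\]
Starting from zero at a time after which $\alpha_t\le1$, define
\[
\bm N_{t+1}=(1-\alpha_t)\bm N_t+\alpha_t\bm\Xi_{t+1},\qquad
\bm n_{t+1}=(1-\alpha_t)\bm n_t+\alpha_t\bm\xi_{t+1}.
\]
The squared weights in these averages sum to $\calO(\alpha_t)$. The Azuma--Hoeffding inequality and the Borel--Cantelli lemma show that both averages tend to zero almost surely. For $\vy_t=\vx_t-\bm N_t\vx_t-\bm n_t$ the noise cancels:
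\begin{align*}
\vy_{t+1}-\vy_t&=(\mI-\bm N_{t+1})(\vx_{t+1}-\vx_t)-\alpha_t(\bm\Xi_{t+1}-\bm N_t)\vx_t-\alpha_t(\bm\xi_{t+1}-\bm n_t)\\
&=\alpha_t\big[\mA_*\vy_t+o(1+\|\vy_t\|)\big].
\end{align*}
By \eqref{eq:S}, $W_t=\vy_t^\tran\mS\vy_t$ satisfies
\begin{equation}\label{eq:W}
W_{t+1}-W_t\ge\alpha_t\big(\|\vy_t\|^2-o(1)\big)\ge\alpha_t\big(c|W_t|-o(1)\big).
\end{equation}
If $\limsup W_t>0$, then \eqref{eq:W} forces $W_t\ge e^{c\sqrt t}$ eventually, contradicting $\|\vx_t\|=o(t)$. Since $\sum\alpha_t=\infty$, \eqref{eq:W} also gives $\liminf W_t\ge0$. Hence $W_t\to0$.

Suppose that $\|\vy_t\|\ge\epsilon$ for arbitrarily large $t$, with $\epsilon\in(0,1)$. The increments of $\vy_t$ are $\calO(\alpha_t(1+\|\vy_t\|))$. Its norm therefore stays above $\epsilon/2$ on a window whose step sizes sum to at least $c\epsilon$. By \eqref{eq:W}, $W_t$ gains at least $c\epsilon^3$ on each such window, which is impossible. Thus $\vy_t\to\bm0$, and so $\vx_t\to\bm0$.

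\emph{Step 2: the momentum cannot stay this small.}
Fix a small $\epsilon>0$ and then a large $T$. Constants in this step do not depend on $\epsilon$. Let $\sigma$ be the first $t\ge T$ with $\|\vt_t-\vt^*\|>\epsilon$ or $\|\vu_t\|>\epsilon\lambda_t$, capped at $2T$. The map $\vl=\mA^{-1}\nabla J$ is Lipschitz near $\vt^*$ and vanishes at $\vt^*$. Put $\vv_t=\vu_t+\lambda_t\vl(\vt_t)$.

For $T\le t<\sigma$, the increment of $\lambda_t\vl(\vt_t)$ is $\calO(T^{-3/2})$. Since $\alpha_t\lambda_t=\beta_{t+1}$, \eqref{eq:step} and \eqref{eq:mean} give
\[
\vv_{t+1}-\vv_t=\beta_{t+1}\vg_{t+1}+\calO(\epsilon/T),\qquad
\E_t\vv_{t+1}-\vv_t=\alpha_t\mA(\vt_t)\vv_t+\calO(T^{-3/2}).
\]
Also $\|\vv_t\|,\|\vv_{t+1}\|\le C\epsilon T^{-1/2}$. For small $\epsilon$, \eqref{eq:S} implies $\vv_t^\tran\mS\mA(\vt_t)\vv_t\ge0$. Therefore
\[
\E_t[\vv_{t+1}^\tran\mS\vv_{t+1}]-\vv_t^\tran\mS\vv_t
\ge\beta_{t+1}^2\tr(\mS\mSig(\vt^*))-C\epsilon T^{-2}\ge cT^{-2}.
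\]
Summing over $T\le t<\sigma$ yields $cT^{-2}\E(\sigma-T)\le C\epsilon^2/T$. Hence $\PP(\sigma=2T)\le C\epsilon^2$. By Step 1, almost surely on $\Omega_*$ we have $\sigma=2T$ for all large $T$. Fatou's lemma gives $\PP(\Omega_*)\le C\epsilon^2$, and $\epsilon$ is arbitrary.\qed

\paragraph{Proof of Theorem~\ref{thm:local}(b).}
Again write $J$ for $J^H$, and let $D(\vt)=J(\vt^*)-J(\vt)$. Choose $r\in(0,1)$ so that $\bP\Had\bP\preceq-c\mI$ on the closed ball of radius $2r$ about $\vt^*$, and so that $D>0$ and $\nabla J\ne\bm0$ on this ball except at $\vt^*$. Put
\[
Q_t=\frac{\vu_t^\tran\bP(\vt_t)\vu_t}{2\lambda_t},\qquad I_t=\vu_t^\tran\nabla J(\vt_t).
\]
Suppose $\|\vt_t-\vt^*\|\le r$ and $\|\vu_t\|\le r$. Then $\|\vu_{t+1}-\vu_t\|\le C(\alpha_t\|\vu_t\|+1/t)$ and
\[
\E_t\vu_{t+1}-\vu_t=\alpha_t\mA\vu_t+\beta_{t+1}\nabla J+\calO(\|\vu_t\|/t).
\]
Here and below, functions without an argument are evaluated at $\vt_t$. The matrix $\bP(\vt_t)/\lambda_t$ changes by $\calO(r+t^{-1/2})$ in one step. Consequently,
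\begin{align*}
\E_tD(\vt_{t+1})-D(\vt_t)&=-\alpha_t\vu_t^\tran\bP\nabla J+\calO(\|\vu_t\|^2/t),\\
\E_tQ_{t+1}-Q_t&=\frac{\alpha_t}{\lambda_t}\vu_t^\tran\bP\Had\bP\vu_t+\alpha_t\vu_t^\tran\bP\nabla J+\calO\big((r+t^{-1/2})\|\vu_t\|^2+t^{-3/2}\big),\\
\E_tI_{t+1}-I_t&\ge\tfrac12\beta_{t+1}\|\nabla J\|^2-C\|\vu_t\|^2-Ct^{-2}.
\end{align*}
The last line uses Young's inequality and $\alpha_t^2\le C\beta_{t+1}$.

Note that $\alpha_t/\lambda_t\ge\alpha_0^2$. Take $r$ and $\nu>0$ small and $C'$ large, and set $V_t=D(\vt_t)+Q_t-\nu I_t+C't^{-1/2}$. Since $\nu|I_t|\le Q_t/2+C\lambda_t$, for all large $t$ we get
\[
V_t\ge D(\vt_t)+Q_t/2,\qquad
\E_tV_{t+1}\le V_t-c\big(\|\vu_t\|^2+\|\nabla J(\vt_t)\|^2/t\big).
\]
Stop when $\|\vt_t-\vt^*\|$ or $\|\vu_t\|$ first exceeds $r$. The stopped process is a nonnegative supermartingale, because the last step does not leave the ball of radius $2r$. Its value at the stopping time is at least a fixed positive constant, while its initial value is at most $C(\epsilon^2+t_1^{-1/2})$. The probability of stopping is thus at most $p$ for suitable $\epsilon$ and $t_1$.

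If the process never stops, then almost surely $V_t$ converges and $\sum_t(\|\vu_t\|^2+\|\nabla J(\vt_t)\|^2/t)<\infty$. Along a subsequence, $t\|\vu_t\|^2+\|\nabla J(\vt_t)\|^2\to0$, so that $\vt_t\to\vt^*$ and $V_t\to0$ along it. Hence $V_t\to0$ along the whole sequence. This gives $D(\vt_t)\to0$ and $\vt_t\to\vt^*$.\qed

\paragraph{Proof of Theorem~\ref{thm:worst}.}
The properties of $J$ are in Lemma~\ref{lem:ex}(b). All quantities are now scalars. The mean preconditioner $\bar P$ is constant because the law of the squared score is, and $A=\bar PJ$. By Lemma~\ref{lem:ex}(b), $\ell=J'/(\bar PJ)$ is bounded and Lipschitz on $\R$.

Fix a large $T$, and for $T\le t\le2T$ put $z_t=T^{3/4}(u_t+\lambda_t\ell(\theta_t))$. The increment of $\lambda_t\ell(\theta_t)$ is $\calO(|u_t|/T+T^{-3/2})$. Thus \eqref{eq:step} gives
\[
z_{t+1}-z_t=\alpha_tX_{t+1}z_t+\zeta_{t+1}+\calO(|z_t|/T+T^{-3/4}),
\]
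where $\zeta_{t+1}=T^{3/4}\beta_{t+1}(g_{t+1}-X_{t+1}\ell(\theta_t))=\calO(T^{-1/4})$. By \eqref{eq:mean},
\[
\E_t[\alpha_tX_{t+1}]\ge c_1T^{-1/2}J(\theta_t)-C|u_t|/T,\qquad
\E_t\zeta_{t+1}=\calO(T^{-3/4}|u_t|).
\]
Given the past and $P_t$, the variables $g_{t+1}$ and $X_{t+1}$ are independent. The variance of $g_{t+1}$ is then $J-J'^2\ge\frac34J$, evaluated at $\theta_{t+1}$. Also $(g_{t+1}-X_{t+1}\ell)^2\le C(g_{t+1}^2+X_{t+1})$. It follows that
\[
c_2T^{-1/2}J(\theta_t)-C|u_t|/T\le\E_t\zeta_{t+1}^2\le C_2T^{-1/2}J(\theta_t)+C|u_t|/T .
\]

Let $\varphi(z)=\frac12\log(k^2+z^2)$ with $k^2=\max\{1,C_2/c_1\}$. We have $|z_{t+1}-z_t|\le CT^{-1/4}(k^2+z_t^2)^{1/2}$ and $|\varphi'''(z)|\le C(k^2+z^2)^{-3/2}$. Taylor's formula gives, uniformly in $z_t$,
\[
\varphi(z_{t+1})-\varphi(z_t)=\frac{\alpha_tX_{t+1}z_t^2+\zeta_{t+1}z_t}{k^2+z_t^2}
+\frac{k^2-z_t^2}{2(k^2+z_t^2)^2}\,\zeta_{t+1}^2+\calO(T^{-3/4}).
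\]
With $x=z_t^2/(k^2+z_t^2)\in[0,1)$, the coefficient of $\zeta_{t+1}^2$ equals $((1-x)^2-x(1-x))/(2k^2)$. Hence
\[
\E_t\varphi(z_{t+1})-\varphi(z_t)\ge T^{-1/2}J(\theta_t)\Big[c_1x+\frac{c_2(1-x)^2-C_2x}{2k^2}\Big]-CT^{-3/4}(1+|u_t|).
\]
By the choice of $k$, the bracket is at least $c_1x/2+c_2(1-x)^2/(2k^2)\ge c>0$.

Lemma~\ref{lem:ex}(c) and Jensen's inequality give $\E\varphi(z_{2T})\le C\log T$, and $\varphi\ge0$. Summing over $t$ and using Lemma~\ref{lem:ex}(c) once more, we find
\[
\sum_{t=T}^{2T-1}\E J(\theta_t)\le CT^{1/2}(\log T+T^{1/4})\le CT^{3/4}.
\]
Adding dyadic blocks proves the first claim. The expected averages are summable along $T=2^i$, so the averages tend to zero almost surely along this sequence. Since $J\ge0$, they do so along all $T$.\qed

\paragraph{Proof of Theorem~\ref{thm:single}.}
Suppose the error is at most $\epsilon=c_*T^{-2/5}$ for all admissible $\rho'$ and all $t\in[T/2,T]$. We reach a contradiction when $c_*$ is small and $T$ is large.

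Let $\phi_0(x)=c_1x\,b(x)$, where $b$ is a smooth even bump on $[-1,1]$, nonincreasing in $|x|$, with $b(0)=1$. Then $\phi_0'\le\phi_0'(0)=c_1$. For $T/2\le t_1<t_2\le T$ and $h\in(0,1]$, define
\[
\phi(x)=h^2\phi_0\big((x-\theta_{t_2})/h\big),\qquad \rho'=\rho+(\phi-\phi'')/(2c_0).
\]
The perturbation has integral zero and is supported on an interval of length $2h$ inside $[-1,2]$. Fix $c_1>0$ so small that its absolute value is always at most $\rho/2$. Then $\rho'$ is admissible and $\chi^2(\rho'\|\rho)\le h/16$. The divergence between two independent draws is at most $h$. Since $\frac12e^{-|x|}$ is the fundamental solution of $1-d^2/dx^2$, Lemma~\ref{lem:ex}(a) gives $J_{\rho'}-J_\rho=\phi$.

The law of a trajectory depends on the initial density only through its first state. By the Cauchy--Schwarz inequality, $|\E_{\rho'}Y_t-\E_\rho Y_t|\le(h\Var Y_t)^{1/2}$, where variances are taken under $\rho$. Let $\Lambda_{t,t'}=\prod_{t<i\le t'}(1-\beta_i)$. Then
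\[
u_{t_2}-\Lambda_{t_1,t_2}u_{t_1}=\sum_{t_1<t\le t_2}\Lambda_{t,t_2}Y_t .
\]
Compare the means of both sides under $\rho'$ and $\rho$. Each of the four biases is at most $\epsilon$, so
\begin{equation}\label{eq:two}
c_1h-\Lambda_{t_1,t_2}\phi'(\theta_{t_1})\le4\epsilon+\Big(h(t_2-t_1)\sum_{t_1<t\le t_2}\Lambda_{t,t_2}^2\Var Y_t\Big)^{1/2}.
\end{equation}
Independence of the $Y_t$ also gives $\sum_{t\le T}\Lambda_{t,T}^2\Var Y_t=\Var u_T\le\epsilon^2$. Put $N=\lfloor c_1^2/(16\epsilon^2)\rfloor$, which is at most $T/2$ for large $T$.

\emph{Case 1: $\Lambda_{T-N,T}\le1/2$.} Take $h=1$ and $(t_1,t_2)=(T-N,T)$ in \eqref{eq:two}. This gives $c_1/2\le4\epsilon+c_1/4$, which fails for large $T$.

\emph{Case 2: $\Lambda_{T-N,T}>1/2$.} Then $\sum_{T-N<t\le T}\Var Y_t\le4\epsilon^2$. Let $h=8\epsilon/c_1$ and $n=\lceil hT\rceil$, so that $n\le N/2$ for large $T$. Some block $(t_1,t_2]\subset(T-N,T]$ of length $n$ has total variance at most $8\epsilon^2n/N$. For this block $\phi'(\theta_{t_1})=0$, and \eqref{eq:two} reduces to $2N\le n^2h$. This says that $c_*^5=\epsilon^5T^2$ is at least a constant depending only on $c_1$, which fails for small $c_*$.\qed

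\paragraph{Proof of Theorem~\ref{thm:repair}.}
Let $\ve_t=\vu_t-\nabla J(\vt_t)$. By Lemma~\ref{lem:sgd}, $\vu_t^\tran\vw_t/\|\vw_t\|\ge\|\vu_t\|/(K+1)$. Since $J$ is $L$-smooth, for $t\ge t_0$ we have
\begin{equation}\label{eq:asc}
J(\vt_{t+1})\ge J(\vt_t)+\frac{\|\nabla J(\vt_t)\|}{\mu t}-\mathcal E_t,\qquad
\mathcal E_t=2\alpha_t\|\ve_t\|+\frac L2\alpha_t^2 .
\end{equation}
Lemma~\ref{lem:track} with $b=2(K+1)/\mu$ gives $(\E\mathcal E_t^2)^{1/2}\le C\sqrt{\log T}\,t^{-3/2}$. Let $\mathcal G$ be the event $\sum_{t=t_0}^T\mathcal E_t\le\delta$. By the Minkowski and Markov inequalities,
\[
\PP(\mathcal G^c)\le\frac{C\log T}{\delta^2t_0}\le C\sqrt{\frac{\log T}T}.
\]
On $\mathcal G$, \eqref{eq:asc} keeps every iterate in the set where Assumption~\ref{ass:dom} applies. There $\Delta_t=J^\circ-J(\vt_t)$ satisfies $t\Delta_{t+1}\le(t-1)\Delta_t+t\mathcal E_t$. Summing, and using $\Delta_t\le2/(1-\gamma)$ for all $t$, we conclude that
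\[
\E(\Delta_{T+1})_+\le\frac{2}{1-\gamma}\Big(\frac{t_0}T+\PP(\mathcal G^c)\Big)+\frac1T\sum_{t=t_0}^Tt\,\E\mathcal E_t\le C\sqrt{\frac{\log T}T}.
\]
Each iteration uses two trajectories and $K$ visitation samples, which gives the stated complexity.\qed

\section{Conclusions}\label{sec:con}
On ReLU policies the missing part of the sampled Hessian can turn the best policy into a repeller for NPG-HM. No single momentum recursion restores the usual tracking accuracy, but logarithmically many do, and they recover the $\varepsilon^{-2}$ last-iterate rate up to one logarithm.

Several questions remain. Theorem~\ref{thm:local} does not cover singular $\Had$, which arises when the scaling symmetry of ReLU units is not removed. Theorem~\ref{thm:single} concerns gradient tracking, and we do not claim a corresponding sample complexity lower bound for all single-momentum optimizers. It would also be useful to measure how often $\Had$ is indefinite at the maximizers of benchmark tasks.

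\section{Proofs of Technical Lemmas}\label{sec:lem}

\subsection{Proof of Lemma~\ref{lem:reg}}
For trajectories of length $H$, the ratio $p_{\vt'}(\tau)/p_{\vt}(\tau)$ is Lipschitz in $\vt'$ near $\vt$, uniformly in $\tau$. It is differentiable at $\vt$ for almost every $\tau$. Dominated convergence thus justifies differentiating under the expectation. The same argument shows that the score has mean zero given the state. This proves $\E\vg=\nabla J^H$.

Write $\vg=\sum_{i<H}\gamma^ir^i\bm s_i$ with $\bm s_i=\sum_{h\le i}\vpsi_{\vt}(s^h,a^h)$, so that $\|\bm s_i\|\le(i+1)\sqrt{M_g}$. The gradients $\nabla J^H$ converge uniformly as $H\to\infty$, with the stated tail bound. Later scores have conditional mean zero, so $\E[\vg\nabla\log p_{\vt}^\tran]=\sum_i\gamma^i\E[r^i\bm s_i\bm s_i^\tran]$. Since $\nabla\vg$ is symmetric, so is $\Had$.

Let $\vd=\vt'-\vt$. Because $\pi_{\vt'}\ge e^{-\sqrt{M_g}\|\vd\|}\pi_{\vt}$, the laws of the first $i+1$ steps differ by at most $(i+1)\sqrt{M_g}\|\vd\|$ in total variation. Changing the law therefore changes $\E\vg$ by at most $2M_g\|\vd\|\sum_i\gamma^i(i+1)^2$.

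It remains to change the integrand. If $m_{\vt}(s)>\|\vd\|$, then the margin is positive on all of $[\vt,\vt']$. So the score and the Hessian of $\log\pi$ change by at most
\[
C\big(\|\vd\|+\mathbf 1\{m_{\vt}(s)\le\|\vd\|\}\big).
\]
With $|R^h|\le\gamma^h/(1-\gamma)$ and Assumption~\ref{ass:kink}(c), this gives $\E_{\tau\sim p_{\vt}}\|\vg(\tau;\vt')-\vg(\tau;\vt)\|\le C\|\vd\|$ uniformly in $H$. Hence $\nabla J^H$ and $\nabla J$ are Lipschitz. The same two estimates apply to $\mF$.

For fixed $H$, the estimators are bounded by (a) and (b). The probability that some $s^h$ with $h<H$ has margin at most $\|\vd\|$ is at most $B\|\vd\|/((1-\gamma)\gamma^H)$. The two estimates therefore apply to $\Had$ and $\mSig$ as well.\qed

\subsection{Proof of Lemma~\ref{lem:sgd}}
The matrices $\mI-\eta\vpsi_k\vpsi_k^\tran$ have norm at most one, so $\|\vw^{k+1}-\eta\vu\|\le\|\vw^k\|$. This gives $\|\vw^k\|\le k\eta\|\vu\|$ and the bound on $\|\mP\|$. Squaring the same inequality gives
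\[
2\eta\,\vu^\tran\vw^{k+1}\ge\|\vw^{k+1}\|^2-\|\vw^k\|^2+\eta^2\|\vu\|^2 .
\]
Summing over $k<K$ proves the lower bound. By independence,
\[
\bP(\vt)=\frac{\eta}{K+1}\sum_{k=1}^K\sum_{i=0}^{k-1}(\mI-\eta\mF(\vt))^i ,
\]
and the remaining claims follow from Lemma~\ref{lem:reg} and the lower bound.\qed

\subsection{Proof of Lemma~\ref{lem:ex}}
(a) The left tail of $Z$ is exponential, so $\PP(a\le-1\,|\,s)=c_0e^{-|s-\theta|}$. On $\{a\le-1\}$ we have $\log\pi_\theta(a|s)=a-|s-\theta|+\text{const}$. For $s\ne\theta$, its first derivative in $\theta$ is $\sign(s-\theta)$ and its second is zero. Thus $\vg=r^0\sign(s-\theta)$ and $\mH=r^0$.

(b) Direct differentiation gives $|\rho'|\le\rho/2$ and $|\rho''|\le\rho/4$, where primes on $\rho$ denote derivatives in this paragraph. These bounds pass to $J(\theta)=c_0\int e^{-|x|}\rho(\theta+x)\,dx$. This function is smooth, positive and even, and it vanishes at infinity. Next,
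\[
J'(\theta)=c_0\int_0^\infty e^{-x}\big(\rho(\theta+x)-\rho(\theta-x)\big)\,dx
\]
has the sign of $-\theta$. Finally $J''=J-2c_0\rho$ and $J(0)<2c_0\rho(0)$, so $J''(0)<0$. The term $-2c_0\rho$ is exactly what the sampled Hessian misses.

(c) Let $\Phi(\theta)=\int_0^\theta J$, so that $|\Phi|\le c_0\le1/2$. Define
\[
y_t=u_t-\Phi(\theta_t),\qquad \tilde y=(1+\alpha_tX_{t+1})u_t-\Phi(\theta_{t+1}).
\]
Since $\Had=\Phi'$ and the Hessian is sampled at a uniform point of the segment, $\E_t\tilde y=y_t$. Let $f(y)=|y|$ for $|y|\ge1$ and $f(y)=(1+y^2)/2$ otherwise. This function is convex and has a $1$-Lipschitz derivative.

If $|u_t|\ge2$, then $X_{t+1}\ge0$ places $y_t$ and $\tilde y$ on the same linear piece of $f$, so $\E_tf(\tilde y)=f(y_t)$. If $|u_t|<2$, then $|\tilde y-y_t|\le C\alpha_t$, so $\E_tf(\tilde y)\le f(y_t)+C\alpha_t^2$. Now
\[
y_{t+1}=(1-\beta_{t+1})\tilde y+\beta_{t+1}\big(g_{t+1}-\Phi(\theta_{t+1})\big).
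\]
Convexity and $\alpha_t^2\le C\beta_{t+1}$ give $\E f(y_{t+1})\le(1-\beta_{t+1})\E f(y_t)+C\beta_{t+1}$. Hence $\E f(y_t)$ is bounded, and so is $\E|u_t|$.\qed

\subsection{Proof of Lemma~\ref{lem:shell}}
The weight $\omega_j$ vanishes on $[0,2^{-j-1}]$, takes values in $[0,1]$, and satisfies $|\omega_j'|\le3\cdot2^j$. Hence $\vt\mapsto\omega_j(m_{\vt}(s))\vpsi_{\vt}(s,a)$ is $C^1$ on all of $\R^d$, with derivative of norm at most $M_h+3\cdot2^j\sqrt{M_g}$. Put $\vt_q=\vt+q(\vt'-\vt)$ and
\[
\bm\Gamma(q)=\frac{p_{\vt_q}(\tau)}{p_{\vt}(\tau)}\,\vg_j(\tau;\vt_q).
\]
This function is Lipschitz on $[0,1]$, uniformly in $\tau$. The laws $p_{\vt_q}$ and $p_{\vt}$ are equivalent. So for each $q$, almost every trajectory has positive margins at $\vt_q$, and then
\[
\bm\Gamma'(q)=\frac{p_{\vt_q}(\tau)}{p_{\vt}(\tau)}\,\mH_j(\tau;\vt_q)(\vt'-\vt).
\]
Integrating over $q$ and $\tau\sim p_{\vt}$ and applying Fubini's theorem proves the identity.

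Let $N_0=1$ and $N_j=(1-\gamma)\sum_{h<H}\gamma^h\mathbf 1\{m_{\vt}(s^h)\le2^{1-j}\}$ for $j\ge1$. Then $N_j\le1$, and Assumption~\ref{ass:kink}(c) gives $\E N_j^2\le\E N_j\le C2^{-j}$. For $j\ge1$ the weight $\omega_j$ vanishes beyond $2^{1-j}$. Thus, for all $j$,
\[
\|\vg_j\|\le CN_j,\qquad \|\nabla\vg_j\|\le C2^jN_j .
\]
The scores are martingale differences, so $\E\|\nabla\log p_{\vt}(\tau)\|^2\le HM_g$. The two moment bounds follow. Finally, $\sum_{j\le n}\omega_j(x)=\chi(2^nx)$ equals one for $x\ge2^{-n}$. Therefore $\|\vg-\sum_{j\le n}\vg_j\|\le CN_{n+1}$, which gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:track}}
The errors $\ve_{j,t}=\vu_{j,t}-\mG_j(\vt_t)$ obey $\ve_{j,t}=(1-\beta_{j,t})\ve_{j,t-1}+\bm\xi_{j,t}$, where
\[
\bm\xi_{j,t}=\beta_{j,t}\big(\vg_j(\tau_t;\vt_t)-\mG_j(\vt_t)\big)
+(1-\beta_{j,t})\big(\mH_j(\hat\tau_t;\hat\vt_t)(\vt_t-\vt_{t-1})-\mG_j(\vt_t)+\mG_j(\vt_{t-1})\big).
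\]
By Lemma~\ref{lem:shell}, $\bm\xi_{j,t}$ has conditional mean zero. Its second term is present only when $t>2^j$, and then $1/t=2^{-j}\beta_{j,t}$. Thus
\[
(\E\|\bm\xi_{j,t}\|^2)^{1/2}\le\beta_{j,t}\sigma_j,\qquad
\sigma_j=C(1+b)2^{-j/2}\kappa_j,\qquad \kappa_j=1+2^{-j/2}\sqrt H .
\]

We claim that $\E[\ve_{j,t}^\tran\ve_{k,t}]\le\beta_{j,t}\sigma_j\sigma_k$ for $j\le k$. This holds at $t=1$, where all momentum coefficients equal one. For $t\ge2$, the definition of $\beta_{j,t}$ gives $(1-\beta_{j,t})\beta_{j,t-1}\le\beta_{j,t}$. By induction,
\[
\E[\ve_{j,t}^\tran\ve_{k,t}]\le\big[(1-\beta_{k,t})(1-\beta_{j,t})\beta_{j,t-1}+\beta_{j,t}\beta_{k,t}\big]\sigma_j\sigma_k\le\beta_{j,t}\sigma_j\sigma_k .
\]
Since $\beta_{j,t}\le2^j/t$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
\[
\E\Big\|\sum_j\ve_{j,t}\Big\|^2\le\frac{C(1+b)^2}{t}\sum_{j,k\le j_T}2^{-|j-k|/2}\kappa_j\kappa_k
\le\frac{C(1+b)^2}{t}\sum_{j\le j_T}\kappa_j^2\le\frac{C(1+b)^2(j_T+H)}{t}.
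\]
By Lemmas~\ref{lem:reg} and~\ref{lem:shell}, $\|\sum_{j\le j_T}\mG_j-\nabla J\|\le C(2^{-j_T}+(H+1)\gamma^H)\le C\log T/T$. As $j_T+H\le C\log T$, the lemma follows.\qed

\end{document}
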